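# THE ATTAINABLE LINEAR RATES OF INERTIAL PROXIMAL POINT ALGORITHMS WITH PREDETERMINED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the inverse of a maximal monotone operator be Lipschitz continuous at the origin with modulus $a$, fix the proximal parameter $c$, and put $\kappa=a/c$. The proximal point algorithm (PPA) converges linearly, with an exponent of order $\kappa^{-2}$, without knowing $a$. We determine how far this can be improved by schemes whose coefficients are fixed in advance, with arbitrary memory and signs. The worst-case exponent $r$ of every such scheme satisfies $\int_0^\infty r^+(\kappa)\,d\kappa\le\pi/2$, with equality for the PPA. Thus a gain at one modulus forces a loss at another. Conversely, every positive nonincreasing function that is integrable at infinity is attained or exceeded, for large $\kappa$, by a scheme that alternates plain and inertial steps. Under the global form of the Lipschitz condition, we characterize the attainable iteration bounds up to a constant factor. In particular, $O(\kappa(\ln\kappa)^p\ln(1/\varepsilon))$ is attainable if and only if $p>1$. Parallel results hold for predetermined gradient methods with known smoothness constant and unknown strong convexity constant.

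**Keywords.** Inertial step; Linear convergence; Lower complexity bound; Maximal monotone operator; Proximal point algorithm.

## 1. Introduction

Let $H$ be a real Hilbert space of dimension at least two, and let $T:H\to2^H$ be maximal monotone. We study the problem

$$\text{find } x\in H\ \text{ such that }\ 0\in T(x), \tag{1.1}$$

whose solution set $zer(T)$ is taken to be nonempty. Fix $c>0$ and write $J=(I+cT)^{-1}$. The proximal point algorithm (PPA) is $z^{k+1}=J(z^k)$.

Suppose that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$, and put $\kappa=a/c$. Rockafellar [1] showed that each step eventually reduces the error by the factor $e^{-r_0(\kappa)}$, where

$$r_0(\kappa)=\tfrac12\ln(1+\kappa^{-2}). \tag{1.2}$$

Sharp factors for the relaxed PPA were found in [2, 3]. These methods never use $a$, which matters because $a$ is rarely known. However, they need of the order of $\kappa^2$ steps per digit.

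Inertial extrapolation was brought into the PPA to speed it up [4]. Applying it at every second step keeps a Fejér monotone subsequence [5]. Shehu and Ezeora [6] combined this device with relaxation:

$$w^k=\begin{cases}z^k,&k\text{ even},\\ z^k+\alpha(z^k-z^{k-1}),&k\text{ odd},\end{cases}\qquad z^{k+1}=w^k-\gamma(w^k-J(w^k)). \tag{1.3}$$

They proved that one choice of $(\alpha,\gamma)$ gives linear convergence for every modulus. Their aim was acceleration, which leads to the following question.

*Which linear rates can one inertial scheme, with coefficients fixed in advance, guarantee for all moduli at once?*

Faster methods are available if more information is used. The iteration of Kim [7] and Lieder [8] has residual $O(1/n)$. Restarting it gives an exponent of order $1/\kappa$ under this and related regularity conditions, with restart times computed from the regularity constants or from observed residuals [9, 10, 11].

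For convex minimization with unknown constants, restart schemes with logarithmic overheads appear in [12, 13, 14]. The closest to ours is that of Fercoq and Qu [13]. Their fixed sequence of restart lengths costs a factor logarithmic in both the condition number and $\ln(1/\varepsilon)$. Adcock, Colbrook and Neyra-Nesterenko [14] order restarts by the sublevel sets of a weight function and compare objective values. Universal restart schedules go back to Luby, Sinclair and Zuckerman [15]. Our constructions build on these ideas. On the side of lower bounds, the closest work is that of Arjevani and Shamir [16], discussed in Remark 3.5.

For predetermined schemes with a fixed proximal parameter, this paper proves:

- a conservation law: the area under the graph of the worst-case exponent is at most $\pi/2$, which is the area for the PPA (Theorem 3.1);
- its converse: for large $\kappa$, integrability is the only restriction on a positive nonincreasing exponent, and the schemes that attain it have a Fejér monotone, weakly convergent subsequence (Theorems 3.2 and 3.3);
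- a counting criterion that decides, up to a constant factor, which monotone iteration bounds are attainable under the global Lipschitz condition (Theorem 3.4);
- the order of the loss from knowing only that $1\le\kappa\le K$, with the sharp constant when $J$ is differentiable at the solution (Theorem 3.5).

Theorem 3.6 gives the conservation law and the counting criterion for gradient methods.

The conservation law is an analogue of Bode's sensitivity integral [17]. For linear problems, the integrability condition is a close relative of the criterion $\int_0^1\varphi(x)x^{-2}dx<\infty$ of Ivanov and Totik [18] for fast decreasing polynomials. The contribution here is the sharp law for algorithms, together with matching schemes for all maximal monotone operators.

## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $t^+=\max\{t,0\}$, $\ln^+t=(\ln t)^+$ and $\rho(z)=\|z-J(z)\|$. The imaginary unit is $\mathrm i$.

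For $\kappa>0$, let $\mathcal M_\kappa^{\rm loc}$ be the class of maximal monotone operators with a unique zero $z^*$ such that, for some $\tau>0$,

$$\|x-z^*\|\le c\kappa\|v\|\quad\text{whenever } v\in T(x),\ \|v\|\le\tau .$$

This is the hypothesis of [1, 2, 6] with $a=c\kappa$. Let $\mathcal M_\kappa$ be the subclass with $\tau=\infty$.

A *predetermined scheme* is a recursion

$$w^k=z^0-\sum_{j<k}\beta_{kj}u^j,\qquad u^k=w^k-J(w^k),\qquad z^n=z^0-\sum_{j<n}\beta'_{nj}u^j, \tag{2.1}$$

with indices starting at $0$, whose real coefficients do not depend on $T$ or $z^0$. Thus $z^n$ is the output after $n$ resolvent evaluations. The class contains every method that forms prescribed affine combinations of earlier points and their resolvents. Examples are relaxed, anchored and multi-step inertial methods with equal starting points, including (1.3).

The *worst-case error* and the *worst-case exponent* of a scheme are

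$$E_n(\kappa)=\sup_{T\in\mathcal M_\kappa,\ z^0\ne z^*}\frac{\|z^n-z^*\|}{\|z^0-z^*\|},\qquad
r(\kappa)=\inf_{T\in\mathcal M^{\rm loc}_\kappa,\ z^0\in H}\ \liminf_{n\to\infty}\frac{-\ln\|z^n-z^*\|}{n}.$$

Infinite values are allowed. The function $E_n$ is nondecreasing, and $r$ is nonincreasing.

**Lemma 2.1** (see [1, 19]). *The maps $J$ and $I-J$ are firmly nonexpansive, and $S=2J-I$ is nonexpansive. Moreover:*

(i) *$\|J(z)-p\|^2+\rho(z)^2\le\|z-p\|^2$ for $p\in zer(T)$.*

(ii) *If $T\in\mathcal M_\kappa^{\rm loc}$ and $\rho(z)\le c\tau$, then $\|J(z)-z^*\|\le\kappa\rho(z)$ and $\|J(z)-z^*\|\le e^{-r_0(\kappa)}\|z-z^*\|$.*

(iii) *A sequence that is Fejér monotone with respect to $zer(T)$, and along which $\rho\to0$, converges weakly to a point of $zer(T)$.*

We also use two classical facts, due to Chebyshev and Ostrowski respectively.

**Lemma 2.2.** (i) *For nondegenerate compact intervals $I_1\subset I_2$, there is $C$ such that $\max_{I_2}|q|\le C^d\max_{I_1}|q|$ for every $d$ and every complex polynomial $q$ of degree at most $d$.*

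(ii) *Let $\Phi:H\to H$ be Fréchet differentiable at a fixed point $z^*$, and let $\Phi^k(x)\to z^*$ in norm. Then $\limsup_k\|\Phi^k(x)-z^*\|^{1/k}$ is at most the spectral radius of $\Phi'(z^*)$.*

The main estimate in the next lemma is from [7, 8]. We include a proof because the other two bounds are also needed.

**Lemma 2.3.** *Let $w_0=z_0$, $z_{j+1}=J(w_j)$ and*

$$(j+2)w_{j+1}=z_0+(j+1)S(w_j). \tag{2.2}$$

*Then, for $m\ge1$ and $p\in zer(T)$,*

$$\|z_m-p\|\le\|z_0-p\|,\qquad \rho(z_m)\le\rho(w_{m-1})\le\min\Big\{\rho(z_0),\frac{\|z_0-p\|}{m}\Big\}.$$

*Proof.* Induction in (2.2) gives $\|w_j-p\|\le\|z_0-p\|$, which implies the first bound. Since $J$ is nonexpansive, $\rho(z_m)\le\rho(w_{m-1})$.

Put $u_j=w_j-z_{j+1}$ and $d_j=w_j-z_0$. By (2.2),

$$d_{j+1}-d_j=-\frac{d_{j+1}}{j+1}-2u_j=-\frac{d_j+2(j+1)u_j}{j+2}.$$

In the inequality $\langle u_{j+1}-u_j,d_{j+1}-d_j\rangle\ge\|u_{j+1}-u_j\|^2$, pair $u_{j+1}$ with the first expression and $u_j$ with the second. After multiplication by $(j+1)(j+2)$, this says that

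$$V_j=j(j+1)\|u_j\|^2+(j+1)\langle u_j,d_j\rangle$$

is nonincreasing. As $V_0=0$,

$$j\|u_j\|^2\le\langle u_j,z_0-w_j\rangle. \tag{2.3}$$

Adding $\|u_j\|^2\le\langle u_j,w_j-p\rangle$ gives $(j+1)\|u_j\|\le\|z_0-p\|$.

Finally, $(j+2)\|d_{j+1}\|=(j+1)\|S(w_j)-z_0\|\le(j+1)(\|d_j\|+2\|u_0\|)$. Hence $\|d_j\|\le j\|u_0\|$ by induction, and (2.3) gives $\|u_j\|\le\|u_0\|$. □

## 3. Main Results

We begin with the restriction that all predetermined schemes obey. We then introduce an inertial algorithm and show that it matches this restriction.

### 3.1. A conservation law

Call $F:\mathbb R\to[0,\infty)$ a *profile of degree $d$* if $F$ is even and

$$F(s)=\prod_{j=1}^d\frac{|s-\zeta_j|}{|s-\mathrm i|}\qquad\text{for some }\zeta_1,\dots,\zeta_d\in\mathbb C.$$

**Lemma 3.1.** (i) *Let $F$ be a profile of degree $d$. If $G$ is nondecreasing and $F\le G$ on $(0,\infty)$, then $\int_0^\infty\ln^+(1/G(s))\,ds\le\pi d/2$.*

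(ii) *Let $F_n$ be profiles of degree $\nu n$, where $\nu\in\mathbb N$. If $r$ is nonincreasing and $r(s)\le\liminf_n\big(-\frac1n\ln F_n(s)\big)$ for all $s>0$, then $\int_0^\infty r^+(s)\,ds\le\pi\nu/2$.*

*Proof.* Fix $R>0$. Any $\zeta\in\mathbb C$ can be written as $\frac R2(\omega+\omega^{-1})$ with $|\omega|\ge1$, and then

$$R\cos t-\zeta=-\frac{R\omega}{2}\Big(1-\frac{e^{\mathrm it}}\omega\Big)\Big(1-\frac{e^{-\mathrm it}}\omega\Big).$$

By Jensen's formula, the mean of $\ln|R\cos t-\zeta|$ over a period is $\ln(R/2)+\ln|\omega|\ge\ln(R/2)$. For $\zeta=\mathrm i$ we have $\ln|\omega|=\operatorname{arsinh}(1/R)\le1/R$. So the mean of $-\ln F(R\cos t)$ is at most $d/R$. Since $F$ is even, the substitution $s=R\cos t$ gives

$$\int_0^R\frac{-\ln F(s)}{\sqrt{1-s^2/R^2}}\,ds\le\frac{\pi d}2. \tag{3.1}$$

(i) If $G(R)<1$, then $-\ln F\ge-\ln G>0$ on $(0,R]$. Hence (3.1) gives $\int_0^R\ln(1/G)\le\pi d/2$. Take the supremum over such $R$.

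(ii) Let $r(R)>0$. Then $F_n\to0$ pointwise on $(0,R]$. The closed sets $\{s\in[R/2,R]:\sup_nF_n(s)\le M\}$, $M\in\mathbb N$, cover $[R/2,R]$. By Baire's theorem, one of them contains an interval. On that interval the numerator of $F_n$ is at most $M(1+R^2)^{\nu n/2}$.

Lemma 2.2(i) now gives $F_n\le C_1^n$ on $[0,R]$ for some $C_1$. Thus the functions $-\frac1n\ln F_n$ are uniformly bounded below there. The weight in (3.1) is integrable and at least $1$, so Fatou's lemma gives $\int_0^Rr\le\pi\nu/2$. Take the supremum over such $R$. □

**Theorem 3.1.** *Every predetermined scheme satisfies*

$$\int_0^\infty\ln^+\frac1{E_n(\kappa)}\,d\kappa\le\frac{\pi n}2\quad(n\ge1),\qquad\int_0^\infty r^+(\kappa)\,d\kappa\le\frac\pi2. \tag{3.2}$$

*The PPA gives equality in both. Consequently, if a predetermined scheme has $r(\kappa_0)>r_0(\kappa_0)$ for one $\kappa_0$, then $r<r_0$ on a set of positive measure.*

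*Proof.* Identify a plane in $H$ with $\mathbb C$ and write $H=\mathbb C\oplus H'$. For $s>0$, put

$$T_s(x,x')=\Big(\frac{x}{\mathrm ics},\frac{x'}{cs}\Big).$$

This linear operator belongs to $\mathcal M_s$ and has the zero $0$. On the plane, $I-J$ is multiplication by $u=1/(1+\mathrm is)$.

Start from $z^0=(1,0)$. Induction in (2.1) gives $z^n=(p_n(u),0)$, where $p_n$ is a real polynomial of degree at most $n$, independent of $s$, with $p_n(0)=1$. Write $p_n(u)=\prod_{j=1}^n(1-\gamma_ju)$ with $\gamma_j\in\mathbb C$. Then

$$F_n(s):=\|z^n\|=\prod_{j=1}^n\frac{|s-\mathrm i(1-\gamma_j)|}{|s-\mathrm i|}. \tag{3.3}$$

The product is even in $s$ because $p_n$ is real, so it is a profile of degree $n$. Lemma 3.1 gives (3.2).

For the PPA, $\rho(z^n)\to0$ by Lemma 2.1(i). Lemma 2.1(ii) and the operator $T_\kappa$ then show that $E_n=e^{-nr_0}$ and $r=r_0$. Integration by parts gives

$$\int_0^\infty r_0(\kappa)\,d\kappa=\int_0^\infty\frac{d\kappa}{1+\kappa^2}=\frac\pi2.$$

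Finally, let $r(\kappa_0)>r_0(\kappa_0)$. Since $r$ is nonincreasing and $r_0$ is continuous, $r>r_0$ on an interval to the left of $\kappa_0$. By (3.2), $r\ge r_0$ cannot then hold almost everywhere. □

**Remark 3.1.** Since $\kappa r^+(\kappa)\le2\int_{\kappa/2}^\kappa r^+\to0$, no predetermined scheme has an exponent of order $1/\kappa$. The proof uses only the operators $T_s$, so this remains true for linear problems.

On the plane of $T_\kappa$, two steps of (1.3) multiply an even iterate by $(1-\gamma u)(1-\gamma(1+\alpha)u)$. By (3.3), the exponent of (1.3) is therefore below $r_0$ for every $\kappa$, unless $\gamma=1$ and $\alpha=0$.

**Remark 3.2.** A bounded amount of feedback does not remove the restriction. Suppose that a method returns at time $n$ the output of one of $M$ predetermined schemes, chosen by any rule. This covers coefficients that depend on $b$ yes-or-no tests, with $M=2^b$.

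Let $\dim H\ge2M$, and let $G_j(\kappa)$ be the supremum over $0<s\le\kappa$ of the profile (3.3) of scheme $j$. Take a direct sum of $M$ planar operators $T_{s_j}$ that nearly attain these suprema, and give $z^0$ components of equal norm in the $M$ planes. This shows that $\sqrt M\,E_n\ge\min_jG_j$. Lemma 3.1(i) then gives

$$\int_0^\infty\ln^+\frac1{\sqrt M\,E_n(\kappa)}\,d\kappa\le\sum_{j=1}^M\int_0^\infty\ln^+\frac1{G_j(\kappa)}\,d\kappa\le\frac{\pi Mn}2.$$

### 3.2. Weak and linear convergence results

Choose block lengths $m_1,m_2,\ldots\in\mathbb N$, and put $k_0=0$ and $k_i=m_1+\dots+m_i$. For $k=k_{i-1}+j$ with $0\le j<m_i$, define

$$\alpha_k=\frac{(j-1)^+}{j+1},\qquad w^k=z^k+\alpha_k(z^k-2z^{k-1}+w^{k-2}),\qquad z^{k+1}=J(w^k). \tag{3.4}$$

The inertial term is omitted when $\alpha_k=0$, so each block opens with plain proximal steps. This is a predetermined scheme, and each block is a run of Kim's method [7]. Put

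$$g_1(\kappa)=r_0(\kappa),\qquad g_m(\kappa)=\ln^+(m/\kappa)\quad(m\ge2).$$

**Theorem 3.2.** *Let $T$ be maximal monotone with $zer(T)\neq\emptyset$. Suppose that $\{m_i\}$ is unbounded or contains infinitely many ones. Then (3.4) has the following properties.*

(i) *The sequence $\{z^{k_i}\}$ is Fejér monotone and converges weakly to a point of $zer(T)$. Moreover, $\rho(z^n)\to0$.*

(ii) *If $T\in\mathcal M_\kappa^{\rm loc}$, then $z^n\to z^*$ in norm, and there is $i_0$ such that*

$$\|z^n-z^*\|\le\|z^0-z^*\|\exp\Big(-\sum_{i>i_0,\ k_i\le n}g_{m_i}(\kappa)\Big)\qquad(n\ge0). \tag{3.5}$$

*If $T\in\mathcal M_\kappa$, one can take $i_0=0$.*

*Proof.* Recursion (2.2) reads $(j+1)w_j=z_0+j(2z_j-w_{j-1})$. It gives $w_1=z_1$. Subtracting consecutive instances gives

$$w_j=z_j+\frac{j-1}{j+1}(z_j-2z_{j-1}+w_{j-2})\qquad(j\ge2).$$

So Lemma 2.3 applies to each block of (3.4). For $n\ge k_i$ and $p\in zer(T)$, it yields

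$$\|z^n-p\|\le\|z^{k_i}-p\|,\qquad\max\{\rho(z^n),\rho(w^n)\}\le\rho(z^{k_i}). \tag{3.6}$$

It also yields $\rho(z^{k_i})\le\|z^0-p\|/m_i$ for $i\ge1$. If $m_i=1$, Lemma 2.1(i) gives

$$\rho(z^{k_{i-1}})^2\le\|z^{k_{i-1}}-p\|^2-\|z^{k_i}-p\|^2,$$

and the right side tends to zero. Under either hypothesis on $\{m_i\}$, the nonincreasing sequence $\rho(z^{k_i})$ therefore tends to zero. Now (3.6) and Lemma 2.1(iii) prove (i).

For (ii), choose $i_0$ with $\rho(z^{k_{i_0}})\le c\tau$. For $i>i_0$, Lemmas 2.1(ii) and 2.3 give

$$\|z^{k_i}-z^*\|\le\kappa\rho(w^{k_i-1})\le\frac\kappa{m_i}\|z^{k_{i-1}}-z^*\|.$$

When $m_i=1$, the factor $e^{-r_0(\kappa)}$ is also valid. Together with (3.6), this proves (3.5). The sum in (3.5) diverges as $n\to\infty$, so $z^n\to z^*$. □

We record one consequence of (3.5). Suppose that, for each $m$, at least $\theta_mn-O(1)$ blocks of length $m$ are complete by time $n$. Keeping finitely many lengths in (3.5), and then taking the supremum, gives

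$$r(\kappa)\ge\sum_m\theta_mg_m(\kappa). \tag{3.7}$$

**Theorem 3.3.** *Let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing. The following statements are equivalent.*

(i) *Some predetermined scheme has $r(\kappa)\ge\psi(\kappa)$ for all large $\kappa$.*

(ii) *$\int_1^\infty\psi(\kappa)\,d\kappa<\infty$.*

(iii) *For every $\eta\in(0,1)$, some scheme (3.4) with unbounded block lengths has $r(\kappa)\ge\psi(\kappa)$ for all large $\kappa$, and $r(\kappa)\ge(1-\eta)r_0(\kappa)$ for all $\kappa>0$.*

*Proof.* Statement (iii) contains (i), and (i) implies (ii) by Theorem 3.1.

Assume (ii). By Cauchy condensation, there is $j_0\geq0$ with $\sum_{j\ge j_0}2^{j+3}\psi(2^j)\le\eta$. Put $\theta_1=1-\eta$ and $\theta_{2^{j+3}}=\psi(2^j)$ for $j\ge j_0$, and let all other $\theta_m$ be zero. Then $\sum_mm\theta_m\le1$.

In round $t=1,2,\dots$, run $\lfloor t\theta_m\rfloor-\lfloor(t-1)\theta_m\rfloor$ blocks of length $m$ for every $m$. The first $n$ rounds use $\sum_mm\lfloor n\theta_m\rfloor\le n$ evaluations, so (3.7) applies. It gives $r\ge(1-\eta)r_0$. For $j\ge j_0$ and $2^j\le\kappa<2^{j+1}$, it also gives $r(\kappa)\ge\psi(2^j)\ln4\ge\psi(\kappa)$. □

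**Remark 3.3.** Giving up an arbitrarily small fraction $\eta$ of the speed of the PPA raises the exponent from order $\kappa^{-2}$ to order $1/(\kappa\ln^2\kappa)$. By Theorem 3.1, no gain at all is possible with $\eta=0$.

### 3.3. Attainable a priori error estimates

Let $N:\mathbb N^2\to[1,\infty)$ be nondecreasing in each argument. A scheme *meets* $N$ if

$$E_n(\kappa)\le2^{-\ell}\quad\text{for all }\kappa,\ell\in\mathbb N\text{ and all }n\ge N(\kappa,\ell).$$

We call $N$ *attainable* if some predetermined scheme meets a constant multiple of it. Put

$$A_N(n)=\#\{(\kappa,\ell)\in\mathbb N^2:N(\kappa,\ell)\le n\}.$$

**Theorem 3.4.** *The bound $N$ is attainable if and only if $A_N(n)=O(n)$. More precisely:*

(i) *If a predetermined scheme meets $N$, then $A_N(n)\le\frac{\pi}{2\ln2}\,n$ for all $n\in\mathbb N$.*

(ii) *If $A_N(n)\le Cn$ for all $n\in\mathbb N$, then some scheme (3.4) with unbounded block lengths meets $8CN$.*

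*Proof.* (i) If $N(\kappa,\ell)\le n$, the rectangle

$$(\kappa-1,\kappa]\times((\ell-1)\ln2,\ \ell\ln2]$$

lies under the graph of $\ln^+(1/E_n)$. These rectangles are disjoint, and each has area $\ln2$. Apply (3.2).

(ii) For $t=0,1,\dots$, let $Y_t=\{(\kappa,\ell):N(\kappa,\ell)\le2^t\}$. This set is finite and is closed under decreasing either coordinate. Let $y_{t,\ell}$ be the number of its points with second coordinate $\ell$.

In stage $t$, run one block of length $2y_{t,\ell}$ for each $\ell$ with $y_{t,\ell}>0$. These lengths are unbounded as $t\to\infty$. Stage $t$ uses $2A_N(2^t)\le2C\,2^t$ evaluations, so it ends before time $4C\,2^t$.

Given $(\kappa,\ell)$, take the least $t\ge0$ with $N(\kappa,\ell)\le2^t$. Stage $t$ ends before time $8CN(\kappa,\ell)$. Since $y_{t,1},\dots,y_{t,\ell}\ge\kappa$, this stage contains $\ell$ blocks of length at least $2\kappa$. Each contributes at least $\ln2$ to the sum in (3.5). This proves (ii).

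The equivalence follows from (ii) and from (i) applied to integer multiples of $N$. □

**Corollary 3.1.** (i) *Let $\phi:\mathbb N\to[1,\infty)$ be nondecreasing. Each of the bounds $\phi(\kappa)\ell$ and $\kappa\phi(\ell)$ is attainable if and only if $\sum_m1/\phi(m)<\infty$.*

(ii) *There is a single scheme (3.4) that meets*

$$32\,\kappa\ell\,\big(1+\ln\min\{\kappa,\ell\}\big)^2$$

*and that satisfies $\rho(z^n)\le16\operatorname{dist}(z^0,zer(T))/n$ for all $n\ge1$ and every maximal monotone $T$ with a zero.*

*Proof.* (i) In both cases $A_N(n)=\sum_m\lfloor n/\phi(m)\rfloor$. Hence $A_N(n)/n$ is at most $\sum_m1/\phi(m)$ and converges to this sum, whether it is finite or not.

(ii) Take $\phi(m)=m(1+\ln m)^2$, so that $\sum_m1/\phi(m)\le2$. The function $N=\min\{\phi(\kappa)\ell,\kappa\phi(\ell)\}$ has $A_N(n)\le4n$. Apply Theorem 3.4(ii).

Since $N(\kappa,1)=\kappa$, stage $t$ contains a block of length $2^{t+1}$, and it ends before time $16\cdot2^t$. For $16\cdot2^t\le n<32\cdot2^t$, Lemma 2.3 and (3.6) give the residual bound. For $n<16$, use $\rho(z^n)\le\rho(z^0)\le\operatorname{dist}(z^0,zer(T))$. □

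**Remark 3.4.** If $\kappa$ is known, blocks of length $2\kappa$ reach accuracy $2^{-\ell}$ in $2\kappa\ell$ steps. If it is not, even $\kappa\ell(1+\ln\kappa)$ and $\kappa\ell(1+\ln\ell)$ are unattainable. Their sum is attainable, because at most $x(1+\ln x)$ pairs satisfy $\kappa\ell\le x$. This last bound has the form obtained in [13] for convex minimization.

### 3.4. The sharp loss on a range of moduli

Let $r_d$ be defined like $r$, using only operators whose resolvent is Fréchet differentiable at $z^*$. With suprema over predetermined schemes, put

$$\Gamma(K)=\sup\ \inf_{1\le\kappa\le K}\kappa\,r(\kappa),\qquad\Gamma_d(K)=\sup\ \inf_{1\le\kappa\le K}\kappa\,r_d(\kappa).$$

The next result shows that, in the differentiable case, accelerated schemes can use asymptotically all of the area $\pi/2$.

**Theorem 3.5.** *As $K\to\infty$,*

$$\frac{1-o(1)}{\ln K}\le\Gamma(K)\le\Gamma_d(K)=\frac{\pi/2+o(1)}{\ln K}.$$

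*Both lower bounds are achieved by (3.4) with periodic block lengths that depend only on $K$.*

*Proof.* We have $r\le r_d$. The operators $T_s$ are linear, so (3.2) holds for $r_d$. This gives $\Gamma_d(K)\ln K\le\pi/2$. We prove the lower bounds in three steps.

*Step 1: a scalar estimate.* For $\operatorname{Re}\lambda\ge0$, put

$$\chi_m(\lambda)=\frac\lambda{\lambda+1}\cdot\frac1m\sum_{j=0}^{m-1}\Big(\frac{\lambda-1}{\lambda+1}\Big)^j=\frac\lambda{2m}\Big[1-\Big(\frac{\lambda-1}{\lambda+1}\Big)^m\Big].$$

The first expression shows that $|\chi_m|\le1$. Fix $\eta\in(0,1)$. We claim that there is $B\in\mathbb N$ such that

$$\sum_{m\le B|\lambda|}\frac{-\ln|\chi_m(\lambda)|}{m^2}\ge\frac{\pi/2-\eta}{|\lambda|}\qquad(\operatorname{Re}\lambda\ge0,\ |\lambda|\ge B). \tag{3.8}$$

Otherwise, choose a counterexample $\lambda_B$ for each $B$. Along a subsequence, $|\lambda_B|/\lambda_B\to\omega$, where $|\omega|=1$ and $\operatorname{Re}\omega\ge0$. Multiply the sum by $|\lambda_B|$, and write it as an integral over $t>0$ by setting $m=\lceil t|\lambda_B|\rceil$. For fixed $t$, we have $m/|\lambda_B|\to t$ and $\chi_m(\lambda_B)\to(1-e^{-2\omega t})/(2\omega t)$. Fatou's lemma gives

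$$\int_0^\infty-\ln\Big|\frac{1-e^{-2\omega t}}{2\omega t}\Big|\,\frac{dt}{t^2}\le\frac\pi2-\eta. \tag{3.9}$$

If $\operatorname{Re}\omega>0$, the nonnegative integrand behaves like $\operatorname{Re}\omega/t$ at zero, so the integral diverges.

If $\omega=\pm\mathrm i$, the modulus in (3.9) is $|\sin t|/t=\prod_{j\ge1}|\cos(t/2^j)|$. The identity $\sum_{k\in\mathbb Z}(t+k\pi)^{-2}=\sin^{-2}t$ and the substitution $s=\cot t$ give

$$\int_0^\infty\frac{-\ln|\cos t|}{t^2}\,dt=\int_0^{\pi/2}\frac{-\ln\cos t}{\sin^2t}\,dt=\int_0^\infty r_0(s)\,ds=\frac\pi2.$$

So the integral in (3.9) equals $\sum_{j\ge1}2^{-j}\pi/2=\pi/2$. Both cases contradict (3.9), which proves (3.8).

Since $\int_1^\infty t^{-2}\ln t\,dt=1$, the same use of Fatou's lemma lets us enlarge $B$ so that also

$$\sum_{m\le B\kappa}\frac{\ln^+(m/\kappa)}{m^2}\ge\frac{1-\eta}\kappa\qquad(\kappa\ge B). \tag{3.10}$$

*Step 2: the schedule.* Choose $W\in\mathbb N$ with $Wr_0(B)\ge\pi/2$. Put $\sigma_1=W+1$, $\sigma_m=m^{-2}$ for $2\le m\le BK$, and $\sigma_m=0$ otherwise. Let $P$ be a common denominator of these numbers. One period consists of $P\sigma_m$ blocks of length $m$ for each $m$. It uses $P\Lambda$ evaluations, where

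$$\Lambda=\sum_mm\sigma_m=\ln K+O_\eta(1).$$

Let $1\le\kappa\le K$. By (3.7), $r(\kappa)\ge(1-\eta)/(\kappa\Lambda)$. Here we use (3.10) if $\kappa\ge B$, and the blocks of length one if $\kappa<B$.

Similarly, if $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le\kappa$, then

$$-\sum_m\sigma_m\ln|\chi_m(\lambda)|\ge\frac{\pi/2-\eta}\kappa. \tag{3.11}$$

For $|\lambda|\ge B$ this follows from (3.8). For $|\lambda|<B$ it follows from $-\ln|\chi_1(\lambda)|\ge r_0(B)$.

*Step 3: linearization.* Let $T\in\mathcal M_\kappa^{\rm loc}$ and $D=J'(z^*)$. Firm nonexpansiveness and Lemma 2.1(ii) give

$$\operatorname{Re}\langle Dh,h-Dh\rangle\ge0,\qquad\|Dh\|\le\kappa\|h-Dh\|$$

on $H$, and hence on its complexification. Every boundary point $\zeta$ of the spectrum of $D$ is an approximate eigenvalue. Therefore $\zeta=\lambda/(\lambda+1)$ with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le\kappa$.

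By (2.2) and the chain rule, a block of length $m$ has derivative $\frac1mD\sum_{j<m}(2D-I)^j$ at $z^*$. This polynomial in $D$ takes the value $\chi_m(\lambda)$ at $\zeta$. By the spectral mapping theorem, the maximum principle and (3.11), the derivative of the period map has spectral radius at most $\exp(-P(\pi/2-\eta)/\kappa)$.

The iterates converge in norm by Theorem 3.2. Lemma 2.2(ii) and (3.6) now give $r_d(\kappa)\ge(\pi/2-\eta)/(\kappa\Lambda)$. Let $K\to\infty$ and then $\eta\to0$. □

### 3.5. Gradient methods

Fix $L>0$. A *predetermined gradient scheme* is (2.1) with $u^k=\nabla f(w^k)/L$. Define $\widehat E_n(Q)$ and $\widehat r(Q)$ as before, over all $(L/Q)$-strongly convex functions $f$ with $L$-Lipschitz gradient. The coefficients do not depend on $Q$.

**Theorem 3.6.** (i) *Every predetermined gradient scheme satisfies*

$$\int_0^\infty\ln^+\frac1{\widehat E_n(1+s^2)}\,ds\le\pi n,\qquad\int_0^\infty\widehat r^{\,+}(1+s^2)\,ds\le\pi.$$

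*Gradient descent with step $1/L$ gives equality in both.*

(ii) *Let $N$ be as in Section 3.3. Then $A_N(n)=O(n)$ if and only if there are a constant $C'$ and a predetermined gradient scheme such that*

$$\widehat E_n(1+\kappa^2)\le2^{-\ell}\qquad(\kappa,\ell\in\mathbb N,\ n\ge C'N(\kappa,\ell)).$$

*In particular, the complexity $O(\sqrt Q\,(\ln Q)^p\ln(1/\varepsilon))$ is attainable if and only if $p>1$.*

*Proof.* (i) On $f(x)=L\|x\|^2/(2(1+s^2))$, the relative error has the form

$$\prod_{j=1}^n\Big|1-\frac{\gamma_j}{1+s^2}\Big|=\prod_{j=1}^n\frac{|s^2+1-\gamma_j|}{|s-\mathrm i|^2}.$$

This is a profile of degree $2n$, so Lemma 3.1 applies. Gradient descent has the exact worst-case factor $1-1/Q$, which equals $e^{-2r_0(s)}$ at $Q=1+s^2$. This gives equality.

(ii) The counting condition is necessary by (i) and the rectangle argument of Theorem 3.4.

For sufficiency, use blocks of Nesterov's method [20]. With $v_0=x_0$ and $t_j=2/(j+2)$, put

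$$y_j=(1-t_j)x_j+t_jv_j,\qquad v_{j+1}=v_j-\frac{\nabla f(y_j)}{Lt_j},\qquad x_{j+1}=(1-t_j)x_j+t_jv_{j+1}.$$

Let $\delta_j=f(x_j)-f(z^*)$. Since $x_{j+1}=y_j-\nabla f(y_j)/L$, the descent lemma and convexity give

$$\begin{aligned}\delta_{j+1}&\le(1-t_j)\delta_j+t_j\langle\nabla f(y_j),v_j-z^*\rangle-\frac{\|\nabla f(y_j)\|^2}{2L}\\&=(1-t_j)\delta_j+\frac{Lt_j^2}2\big(\|v_j-z^*\|^2-\|v_{j+1}-z^*\|^2\big).\end{aligned}$$

Divide by $t_j^2$ and sum, using $t_0=1$ and $j(j+2)\le(j+1)^2$. For $m\ge1$,

$$\frac{(m+1)^2}4\delta_m+\frac L2\|v_m-z^*\|^2\le\frac L2\|x_0-z^*\|^2.$$

The point $x_m$ is a convex combination of $v_0,\dots,v_m$, and $\delta_m\ge\frac L{2Q}\|x_m-z^*\|^2$. Hence

$$\|x_m-z^*\|\le\min\Big\{1,\frac{2\sqrt Q}{m+1}\Big\}\|x_0-z^*\|.$$

So no block increases the error. If $Q=1+\kappa^2$ with $\kappa\ge1$, every block of length at least $6\kappa$ halves it. The schedule of Theorem 3.4(ii), with all lengths tripled, proves sufficiency. The last assertion follows from the count in Corollary 3.1(i). □

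**Remark 3.5.** Arjevani and Shamir [16] call such methods oblivious. They state that, without the strong convexity constant, the complexity cannot be better than $\widetilde\Omega(Q\ln(1/\varepsilon))$. Theorem 3.6(ii) shows that, for coefficients that vary with time, this cannot hold as a bound on the growth in $Q$. What does hold is part (i): no predetermined scheme improves on the exponent of gradient descent at one value of $Q$ without losing at another.

## 4. Conclusion

With a fixed resolvent and predetermined coefficients, inertia can only redistribute worst-case speed among the moduli. The total is at most $\pi/2$, and the PPA already has all of it. Alternating plain and inertial steps realizes every positive nonincreasing integrable exponent for large $\kappa$. Under the global Lipschitz condition, it also realizes every attainable iteration bound up to a constant factor.

Two questions are left open. Without differentiability of the resolvent, the constant in Theorem 3.5 is only located between $1$ and $\pi/2$. Without the Lipschitz condition, we proved weak convergence of (3.4) only along the ends of the blocks.
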